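\documentclass[letterpaper,conference,twocolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A feedback approach for round-optimal enclosing balls\\
and classification over bidirectional networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that trains a classifier on many high-dimensional samples needs an
algorithm whose number of rounds grows with neither the number nor the
dimension of the samples. Core-set methods achieve this for the minimum
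enclosing ball and the equivalent support vector machine problems. However, a
core-set for tolerance $\epsilon$ has about $1/\epsilon$ points, and the known
guarantee spends one traversal of the network on each of them. We ask whether
so many traversals are needed when links are bidirectional, and show that the
right number is the square root. On every connected network of diameter $D$, a
deterministic algorithm with one vector per message reaches consensus on a
$(1+\epsilon)$-approximate center in $O(D/\sqrt{\epsilon})$ rounds. Its
analysis rests on an energy inequality that each node satisfies with each of
its children separately. We also prove a matching lower bound for arbitrary
randomized algorithms, even with messages of length exponential in the
dimension. For separating samples of margin $\gamma$, the corresponding tight
bound is $\Theta(D/\gamma)$.
\end{abstract}

\section{Introduction}

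In big-data classification over networks, both the number $N$ of samples and
their dimension $d$ are too large to appear in the cost of an algorithm. The
core-set consensus algorithm of Notarstefano \cite{notarstefano} addresses this
regime for the minimum enclosing ball, a quadratic program that covers several
kinds of Support Vector Machine (SVM). Its nodes exchange
$\lceil1/\epsilon\rceil$ samples and agree in finite time on a
$(1+\epsilon)$-approximate center. No bound on that time is given. The size of
a core-set is optimal \cite{badoiu}, but it is a statement about memory, and it
leaves a natural question about time. \emph{Must information cross the network
as many times as a core-set has points?}

Earlier work falls into two groups. The first has guarantees that are free of
$N$ and $d$. Greedy core-set constructions are Frank--Wolfe methods and take
$O(1/\epsilon)$ iterations \cite{clarkson,jaggi}. The distributed version in
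\cite{bellet} selects one sample per network-wide exchange, which gives
$O(D/\epsilon)$ rounds on a network of diameter $D$. To our knowledge this is
the best published bound of its kind. The lower bound in \cite{bellet} concerns
the bits needed to gather the selected samples at one node, rather than rounds.
For one sequential pass over the data, the optimal approximation ratio was
recently shown to be $2/\sqrt e$ \cite{giliberti}.

The second group improves the dependence on $\epsilon$ and pays with a
dependence on $N$. Smoothing \cite{nesterov} was applied to enclosing balls in
\cite{saha,allenzhu} and to linear separation in \cite{soheili}, and a
server-based saddle-point method for SVMs is given in \cite{huang}. Smoothing
places a regularizer on the $N$ dual variables. The entropy costs a factor
$\sqrt{\log N}$, and the Euclidean norm brings in the spectral norm of the data
matrix, which can grow as $\sqrt N$. Smaller powers of the accuracy are
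obtained in centralized models, with further logarithmic factors, in
\cite{carmon,karmarkar}; see \cite{kornowski} for oracle lower bounds. Optimal
decentralized methods are known for an \emph{average} of nonsmooth functions
\cite{scaman}. Writing a maximum over the nodes as an average of penalties,
however, makes the Lipschitz constants grow with $N$.

Several ideas used below are borrowed. Balancing the energy of signals that
travel in opposite directions is the scattering technique of \cite{anderson},
used for delayed distributed optimization in \cite{hatanaka}. Our outer
recursion is the derivation of acceleration from optimistic online learning
\cite{rakhlin,wang}. Representing a weighted point set by two moments is
standard; see, e.g., \cite{giliberti}. The lower bound combines a chain split
between two parties, as in \cite{arjevani}, with pointer chasing
\cite{nisan,yehudayoff} across a long path, as in \cite{nanongkai}.

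We make two contributions. First, for any connected network with bidirectional
links we give an algorithm that needs $O(D/\sqrt\epsilon)$ rounds, with an
absolute constant. The new ingredient is a local rule by which a node merges
any number of reports into one and returns a correction to their senders. The
losses caused by merging then telescope along every path of a spanning tree,
whatever its branching. Second, we show that no bound independent of $N$ and
$d$ can be smaller. The hard instances have $N$ exponential in
$1/\sqrt\epsilon$, so this does not exclude faster methods for moderate $N$.
Our network assumption is stronger than that of \cite{notarstefano}, which
allows directed, time-varying graphs.

Section~\ref{sec:framework} states the problem and the network model, and
Section~\ref{sec:classification} relates them to classification. The algorithm
is described and analyzed in Section~\ref{sec:algorithm}.
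Section~\ref{sec:lower} proves the lower bound.

\section{Distributed enclosing-ball framework}
\label{sec:framework}

There are $N\ge2$ processors, and processor $i$ holds $s_i\in\real^d$. Together
they must solve
\begin{equation}
 r_*^2=\min_{z\in\real^d}f(z),\qquad
 f(z)=\max_{i\in\until N}\|z-s_i\|^2 .
 \label{eq:meb}
\end{equation}
Let $z_*$ be the minimizer, and note that $\|s_i-s_j\|\le2r_*$. For
$0<\epsilon\le1$ we call $z$ an \emph{$\epsilon$-center} if
\[
 f(z)\le(1+\epsilon)^2r_*^2 .
\]
This is the accuracy guaranteed in \cite{notarstefano}.

\begin{assumption}[Bidirectional links]
\label{ass:graph}
The communication graph is fixed, undirected and connected, with diameter $D$.
In one round, each node computes locally and sends one message to each
neighbor.
\end{assumption}

Using their identifiers, the nodes can elect a root $o$ in $O(D)$ rounds
\cite{peleg}. In $O(D)$ more rounds they build a breadth-first spanning tree
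and learn its depth $H$, where $1\le H\le D$, and the vector $s_o$. From now on
we regard this set-up as done. Identifiers are not used again.

\section{Classification through enclosing balls}
\label{sec:classification}

Consider samples $\xi_i$ with labels $\ell_i\in\{-1,1\}$, and a kernel whose
feature map $\varphi$ has constant norm. As recalled in \cite{notarstefano}
from \cite{tsang}, the $2$-norm soft-margin SVM with penalty $C$ reduces to
\eqref{eq:meb} for
\[
 s_i=\big(\ell_i\varphi(\xi_i),\ \ell_i,\ e_i/\sqrt C\big),
\]
where $e_i$ is the $i$th canonical vector. These vectors have a common norm.

For vectors of common norm $R>0$, the \emph{margin} of $w\ne0$ is
$\min_i w^Ts_i/(R\|w\|)$. We call $w$ a \emph{separator} if its margin is
positive. The margin of the data is the largest margin of any $w$. The
following standard fact turns centers into separators.

\begin{lemma}
\label{lem:margin}
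Suppose that the $s_i$ have a common norm and margin at least $\gamma>0$. If
$3\epsilon<\gamma^2$, every $\epsilon$-center is a separator with margin at
least $\mu=\sqrt{\gamma^2-3\epsilon}$.
\end{lemma}
\begin{proof}
Let $w$ be a unit vector with margin at least $\gamma$. Then
$r_*^2\le f(\gamma Rw)\le R^2(1-\gamma^2)$. Since
$(1+\epsilon)^2\le1+3\epsilon$, an $\epsilon$-center satisfies
$\|z-s_i\|^2\le R^2(1-\mu^2)$. Hence $2z^Ts_i\ge\|z\|^2+\mu^2R^2$, which is
positive and at least $2\mu R\|z\|$.
\end{proof}

\section{Anchor feedback algorithm}
\label{sec:algorithm}

We first introduce the objects that the nodes exchange and the inequality
satisfied by a single merge. We then describe the algorithm and bound its
running time.

\subsection{Summaries: definition and preliminaries}

Put $\hat s_i=(s_i,\|s_i\|^2)$ and $\KK=\conv\{\hat s_1,\dots,\hat s_N\}$. We
call the elements of $\KK$ \emph{summaries}. For
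$\sigma=(g,b)\in\real^d\times\real$ define
\[
 q_\sigma(z)=\|z\|^2-2g^Tz+b ,
\]
which is affine in $\sigma$. The vector part of $\sigma$, $\sigma'$,
$\sigma_i$ is always written $g$, $g'$, $g_i$. If
$\sigma=\sum_ix_i\hat s_i$ is a convex combination, then
$q_\sigma(z)=\sum_ix_i\|z-s_i\|^2$. Therefore
\begin{equation}
 q_\sigma(z_*)\le r_*^2\qquad\text{for all }\sigma\in\KK .
 \label{eq:valid}
\end{equation}

A node merges a finite set $\Sigma$ of summaries as follows. Given a query
point $y$, a weight $\lambda>0$ and an \emph{anchor} $p\in\real^d$, it solves
\begin{equation}
 \max_{\sigma\in\conv\Sigma}\ \lambda q_\sigma(y)-\|g-p\|^2 .
 \label{eq:merge}
\end{equation}
This is a concave quadratic program in $|\Sigma|$ variables. By first-order
optimality, a maximizer $\sigma$ satisfies
\begin{equation}
 \lambda\big(q_{\sigma'}(y)-q_\sigma(y)\big)+2(p-g)^T(g'-g)\le\eta
 \label{eq:opt}
\end{equation}
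for every $\sigma'\in\Sigma$, with $\eta=0$. We keep a parameter $\eta\ge0$ to
cover inexact solutions later.

\begin{lemma}[Energy balance]
\label{lem:energy}
Suppose that \eqref{eq:opt} holds, and let $p'=g'+(p-g)$. Then, for every
$a\in\real^d$,
\begin{multline*}
 \lambda\big(q_{\sigma'}(y)-q_\sigma(y)\big)+\|g-a\|^2-\|g'-a\|^2\\
 \le\|p-a\|^2-\|p'-a\|^2+\eta .
\end{multline*}
\end{lemma}
\begin{proof}
Let $\Delta=g'-g=p'-p$. Then
\begin{align*}
 \|p'-a\|^2-\|p-a\|^2&=2(p-a)^T\Delta+\|\Delta\|^2,\\
 \|g'-a\|^2-\|g-a\|^2&=2(g-a)^T\Delta+\|\Delta\|^2 .
\end{align*}
The difference of the right-hand sides is $2(p-g)^T(g'-g)$. Substituting in
\eqref{eq:opt} gives the claim.
\end{proof}

One may view $p$ and $g'$ as signals entering a node from its parent and from
one child, and $g$ and $p'$ as the signals that leave it. The lemma says that
any loss in value at $y$, caused by replacing $\sigma'$ with $\sigma$, is paid
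for by a drop in the energy of these signals.

\subsection{Anchor feedback algorithm description}

The algorithm runs in \emph{phases}. A phase starts when the root announces a
query point, and it consists of $H$ pipelined \emph{steps}. In a step, each
node merges its own point with one report from each child and reports the
result to its parent. It also sends its children the \emph{residual} $p-g$,
from which each child forms its next anchor as in Lemma~\ref{lem:energy}.
Anchors are kept from one phase to the next. The root averages its reports over
the phase and uses the average to choose the next query point.

The details are in Algorithm~\ref{alg:anchor}, where
\[
 \lambda_t=\frac t8,\quad
 \Lambda_t=\sum_{\tau=1}^t\lambda_\tau=\frac{t(t+1)}{16},\quad
 \theta_t=\frac{\lambda_t}{\Lambda_t}=\frac2{t+1}.
\]

\begin{algorithm}[t]
\caption{Anchor feedback}
\label{alg:anchor}
\textbf{State of node $i$:} anchor $p_i$ and estimate $z_t$; the root also
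keeps $m_t,c_t\in\real^d$.

\textbf{Initialization:} $p_i=z_0=m_0=c_0=s_o$.

\textbf{Start of phase $t\ge1$:} the root sends
\[ y_t=(1-\theta_t)c_{t-1}+\theta_tm_{t-1} \]
down the tree, and all nodes set $z_t=(1-\theta_t)z_{t-1}+\theta_ty_t$.

\textbf{Step at node $i$} (performed $H$ times per phase)\textbf{:}
\begin{enumerate}
\item Wait for this step's report from each child. Let $\Sigma_i$ consist of
these reports and $\hat s_i$.
\item If $i\ne o$, let the report $\sigma_i$ maximize
\[ \lambda_tq_\sigma(y_t)-\|g-p_i\|^2 \]
over $\conv\Sigma_i$, and send it to the parent.
\item If $i=o$, let the report $\sigma_o$ maximize
\[ \lambda_tq_\sigma(y_t)-\tfrac12\|g-m_{t-1}\|^2 \]
over $\conv\Sigma_o$, and set $p_o=(g_o+m_{t-1})/2$.
\item Send the residual $p_i-g_i$ to all children.
\item If $i\ne o$, wait for the parent's residual $\delta$ of this step, and
set $p_i=g_i+\delta$ for the next step.
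\end{enumerate}
\textbf{End of phase $t$:} the root lets $\bar\sigma_t=(m_t,b_t)$ be the average
of its $H$ reports, and sets $c_t=(1-\theta_t)c_{t-1}+\theta_tm_t$.
\end{algorithm}

\begin{remark}
Every message is one vector and at most one scalar. The tolerance $\epsilon$ is
needed only to decide when to stop. The nodes act on the arrival of messages,
so finite delays change the running time and leave the computed values intact.
\end{remark}

\subsection{Algorithm analysis}

\begin{theorem}
\label{thm:upper}
Let the nodes run Algorithm~\ref{alg:anchor} on a network satisfying
Assumption~\ref{ass:graph}. Each phase takes at most $4D$ rounds, and after
$T\ge1$ phases
\begin{enumerate}
\item all nodes hold the same vector $z_T$;
\item $\displaystyle f(z_T)\le\Big(1+\frac{96}{T(T+1)}\Big)r_*^2$.
\end{enumerate}
In particular, with $T=\lceil8/\sqrt\epsilon\,\rceil$ the nodes agree on an
$\epsilon$-center within $32D/\sqrt\epsilon+O(D)$ rounds.
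\end{theorem}

\begin{proof}
The proof has three parts. We count the rounds in a phase, then add the energy
balances along one path of the tree, and finally analyze the recursion at the
root.

\emph{Length of a phase.} Measure time from the start of the phase. A node at
depth $l$ knows $y_t$ at time $l$. It can compute its $j$th report at time
$2H-l+2(j-1)\ge l$. Indeed, in this schedule its children compute their $j$th
reports one round earlier, and its parent computes its $(j-1)$th residual one
round earlier. The root finishes at time $4H-2$, and all residuals have arrived
by time $4H\le4D$. Statement (i) holds because $z_T$ depends only on
$y_1,\dots,y_T$.

\emph{Energy along a path.} At every node $i$ and every step of phase $t$,
inequality \eqref{eq:opt} holds with
$(\lambda,y,p,\sigma)=(\lambda_t,y_t,p_i,\sigma_i)$, for all
$\sigma'\in\Sigma_i$ and $\eta=0$. At the root this follows from first-order
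optimality and $m_{t-1}-g_o=2(p_o-g_o)$. We carry a general $\eta$ through the
argument.

Fix a node $i$, put $a=s_i$, and let $o=v_0,v_1,\dots,v_h=i$ be the tree path
to $i$, so that $0\le h\le H$. Number the steps $u=1,2,\dots$ consecutively
across phases, and mark the values used in step $u$ by a superscript. Define
\[
 E^u=\sum_{l=1}^h\|p_{v_l}^u-a\|^2 .
\]
Let step $u$ belong to phase $t$. For $l<h$, apply Lemma~\ref{lem:energy} at
$v_l$ with $\sigma'=\sigma^u_{v_{l+1}}$. The vector $p'$ of the lemma is then
$p^{u+1}_{v_{l+1}}$. At $v_h$ apply it with $\sigma'=\hat s_i$, for which
$g'=a$, and drop the term $-\|p'-a\|^2$. All these nodes use the same
$\lambda_t$ and $y_t$, so the left-hand sides telescope:
\begin{multline*}
 \lambda_t\big(\|y_t-a\|^2-q_{\sigma_o^u}(y_t)\big)+\|g_o^u-a\|^2\\
 \le\|p_o^u-a\|^2+E^u-E^{u+1}+(H+1)\eta .
\end{multline*}
Since $p_o^u$ is the midpoint of $g_o^u$ and $m_{t-1}$,
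\begin{multline*}
 \|p_o^u-a\|^2=\tfrac12\|g_o^u-a\|^2+\tfrac12\|m_{t-1}-a\|^2\\
 -\tfrac14\|g_o^u-m_{t-1}\|^2 .
\end{multline*}
Substitute this, move the terms containing $g_o^u$ to the left, and average
over the $H$ steps of the phase. Write $Q_t=q_{\bar\sigma_t}$. As $q_\sigma$ is
affine in $\sigma$ and squared norms are convex,
\begin{align*}
 &\lambda_t\big(\|y_t-a\|^2-Q_t(y_t)\big)+\tfrac14\|m_t-m_{t-1}\|^2\\
 &\quad\le\tfrac12\|m_{t-1}-a\|^2-\tfrac12\|m_t-a\|^2\\
 &\qquad+\tfrac1H\big(E^{(t-1)H+1}-E^{tH+1}\big)+(H+1)\eta .
\end{align*}
The initialization gives $\|m_0-a\|^2\le4r_*^2$ and $E^1\le4Hr_*^2$. Summing
over the phases, we obtain
\begin{multline}
 \sum_{t=1}^T\lambda_t\big(\|y_t-s_i\|^2-Q_t(y_t)\big)
 +\frac14\sum_{t=1}^T\|m_t-m_{t-1}\|^2\\
 \le6r_*^2+T(H+1)\eta .
 \label{eq:path}
\end{multline}

\emph{Recursion at the root.} Let $F_t=\sum_{\tau\le t}\lambda_\tau Q_\tau$ and
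$V_t=\min_zF_t(z)$, with $F_0=V_0=0$. By induction,
$c_t=\Lambda_t^{-1}\sum_{\tau\le t}\lambda_\tau m_\tau$ for $t\ge1$, so
\[
 F_t(z)=V_t+\Lambda_t\|z-c_t\|^2 .
\]
Moreover $y_t-c_t=\theta_t(m_{t-1}-m_t)$ and
$\Lambda_t\theta_t^2=\frac t{4(t+1)}\le\frac14$. Hence
\begin{align*}
 \lambda_tQ_t(y_t)&=F_t(y_t)-F_{t-1}(y_t)\\
 &\le V_t-V_{t-1}+\tfrac14\|m_t-m_{t-1}\|^2 .
\end{align*}
Adding these inequalities to \eqref{eq:path} gives
\[
 \sum_{t=1}^T\lambda_t\|y_t-s_i\|^2\le V_T+6r_*^2+T(H+1)\eta .
\]
Now $z_T=\Lambda_T^{-1}\sum_{t\le T}\lambda_ty_t$, and $i$ was arbitrary. By
convexity,
\begin{equation}
 f(z_T)\le\frac{V_T}{\Lambda_T}+\frac{96\,r_*^2}{T(T+1)}
 +\frac{16(H+1)\eta}{T+1}.
 \label{eq:master}
\end{equation}
Up to here, the only property of the reports that we have used is
\eqref{eq:opt}. Finally, all reports are summaries, so \eqref{eq:valid} gives
$V_T\le F_T(z_*)\le\Lambda_Tr_*^2$. With $\eta=0$ this proves (ii). For
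$T\ge8/\sqrt\epsilon$ the factor in (ii) is at most
$1+\frac32\epsilon\le(1+\epsilon)^2$.
\end{proof}

By Lemma~\ref{lem:margin} with $\epsilon=\gamma^2/4$, on data of margin at
least $\gamma$ the nodes agree on a separator of margin at least $\gamma/2$ in
$O(D/\gamma)$ rounds.

\begin{remark}[Branching and depth]
Each child receives the whole residual, and the proof never sums over siblings.
This is why $N$ does not appear. The depth enters only through the initial
energy $E^1$. That energy is divided by the number $H$ of steps in a phase, and
$H$ pipelined steps take the same order of time as one.
\end{remark}

\begin{remark}[Relation to core-sets]
The algorithm returns a center rather than a subset of the data. A small subset
that witnesses the radius can be drawn afterwards. The summary
$\Lambda_T^{-1}\sum_t\lambda_t\bar\sigma_t$ represents a distribution on the
inputs with variance $V_T/\Lambda_T$. For $T\ge8/\sqrt\epsilon$ this variance
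is at least $(1-\frac32\epsilon)r_*^2$, by \eqref{eq:master} and
$f(z_T)\ge r_*^2$. If the nodes keep their convex weights, the distribution can
be sampled by choosing a step and descending the tree. The squared radius of a
sample is at least its empirical variance. For $\lceil1/\epsilon\rceil$
independent draws, its expectation is therefore at least
$(1-\epsilon)(1-\frac32\epsilon)r_*^2$. We do not claim that the center of this
subset is an $\epsilon$-center.
\end{remark}

\subsection{Finite precision and kernels}

The bound survives when messages are bit strings. It also survives when feature
vectors cannot be transmitted and messages must consist of samples, as in
\cite{notarstefano}. In both results $T=\lceil8/\sqrt\epsilon\,\rceil$.

\begin{corollary}
\label{cor:bits}
Suppose that the inputs have integer coordinates of absolute value at most
$M\ge1$. After the set-up, the nodes can agree on an $\epsilon$-center in
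$O(D/\sqrt\epsilon)$ rounds with messages of $O(d\log(2dDM/\epsilon))$ bits.
\end{corollary}
\begin{proof}
Each node rounds its maximizer to the grid $\kappa\mathbb Z^{d+1}$, where
$1/\kappa$ is an integer, and uses the rounded report in all later operations.
If all inputs coincide, nothing changes. Otherwise $r_*\ge\frac12$.

The distance to $\KK$ is a convex function. By induction from the leaves, every
report is thus within $(H+1)\kappa\sqrt{d+1}$ of $\KK$. Choose $\kappa$ so that
this is at most $1$. Then all $g_i,m_t,c_t,y_t$ have norm at most
$G=M\sqrt d+1$. A new anchor differs from the parent's anchor by a difference
of two vector parts, so by induction on depth $\|p_i\|\le(2H+1)G$.

The left-hand side of \eqref{eq:opt} is quadratic in $\sigma$, also at the
root, where $p_o$ depends on $g_o$. The bounds above therefore give a fixed
polynomial $\Gamma$ in $d,M,H,T$ such that the rounded reports satisfy
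\eqref{eq:opt} with $\eta=\kappa\Gamma$, and
$Q_t(z_*)\le r_*^2+\kappa\Gamma$. By \eqref{eq:master},
\[
 f(z_T)\le(1+\tfrac32\epsilon)r_*^2+(8H+9)\kappa\Gamma .
\]
An inverse-polynomial $\kappa$ makes the last term at most
$\epsilon/8\le\epsilon r_*^2/2$, so $z_T$ is an $\epsilon$-center. Every number
sent in phase $t$ is polynomially bounded and is an integer multiple of
$\kappa/(2Ht(t+1))$. This gives the message length.
\end{proof}

\begin{corollary}
\label{cor:kernel}
Suppose that the $s_i$ are accessible only through inner products computed from
pairs of samples. The nodes can agree on an $\epsilon$-center in
$O(D/\sqrt\epsilon)$ rounds with messages of $O(D^2/\epsilon)$ weighted
samples.
\end{corollary}
\begin{proof}
Represent all vectors as weighted lists of samples. Each node treats its local
problem on the convex hull of $\hat s_i$ and of all $\hat s_j$ listed in its
children's reports. This hull contains $\Sigma_i$ and is contained in $\KK$.
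The node runs $K$ Frank--Wolfe iterations from a vertex, which requires only
inner products, and reports the iterate with the smallest duality gap.

By \cite[Theorem~2]{jaggi}, for $K\ge2$ this gap is at most $27C_f/(4(K+2))$,
where $C_f$ is the curvature constant of the objective. Here
$C_f\le2\max_{j,j'}\|s_j-s_{j'}\|^2\le8r_*^2$. The gap is the maximum over the
hull of the left-hand side of \eqref{eq:opt}, so we may take
$\eta=54r_*^2/K$. With $K=54T(H+1)$, \eqref{eq:master} gives
\[
 f(z_T)\le\Big(1+\frac{112}{T(T+1)}\Big)r_*^2\le(1+2\epsilon)r_*^2 .
\]
A report lists at most $K+1$ samples. Every other message is a linear
combination of $s_o$ and $O(TH)$ reports, so it lists $O(T^2H^2)$ samples.
\end{proof}

\section{Lower bound on the number of rounds}
\label{sec:lower}

We now consider arbitrary algorithms whose messages are strings of $B$ bits.
The nodes may know the graph, share random coins, and use unlimited memory and
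computation.

\subsection{Pointer chasing: definition and preliminaries}

Let $n$ be even. Alice holds a map $\phi:\until n\to\until n$, and Bob holds a
map $\psi$ of the same kind. Put $j_0=1$, and let $j_l=\phi(j_{l-1})$ for odd
$l$ and $j_l=\psi(j_{l-1})$ for even $l$. We use the following result, which
sharpens \cite{nisan}.

\begin{lemma}[\cite{yehudayoff}]
\label{lem:pointer}
There are absolute constants $\alpha,\beta>0$ with the following property. Any
public-coin protocol that has fewer than $k$ messages, and finds the parity of
$j_k$ with probability at least $2/3$ on every input, exchanges at least
$\alpha n/k-\beta k\log n$ bits in the worst case.
\end{lemma}

\subsection{Lower bound analysis}

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds. Let
$0<\epsilon\le2^{-12}$, $D\ge3$, $B\ge1$ and
$d\ge C_0\epsilon^{-3/2}\log(BD/\epsilon)$. There is a tree of diameter $D$,
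with $N\le(BD/\epsilon)^{C_0/\sqrt\epsilon}$ nodes, on which each of the
following tasks requires more than $D/(288\sqrt\epsilon)$ rounds:
\begin{enumerate}
\item giving every node an $\epsilon$-center;
\item giving every node a separator, when the margin is promised to be at least
$2\sqrt\epsilon$.
\end{enumerate}
This holds for success probability $2/3$ and for inputs in $\{-1,0,1\}^d$ of
common norm.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:margin}, an algorithm for (i) solves (ii), so we consider
(ii). We encode $\phi$ and $\psi$ as data, check the margin, show that every
separator reveals the parity, and then simulate the network with few messages.

\emph{The data.} Let $k$ be the largest odd integer with
$k+1\le1/(16\sqrt\epsilon)$. Then $k\ge3$. Choose an even $n=O((kDB)^3)$ with
\begin{equation}
 \alpha n/k-\beta k\log n>2kDB ,
 \label{eq:n}
\end{equation}
and put $\nu=\lceil256k^2\ln(n+1)\rceil$. There are
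$u_0,\dots,u_n\in\{-1,1\}^\nu$ with
\begin{equation}
 |u_i^Tu_j|\le\nu/(8k)\qquad(i\ne j).
 \label{eq:code}
\end{equation}
Indeed, by Hoeffding's inequality a pair of random sign vectors violates
\eqref{eq:code} with probability at most $2e^{-\nu/(128k^2)}\le2/(n+1)^2$, and
there are $n(n+1)/2$ pairs.

Our vectors have $k+2$ blocks of length $\nu$, numbered $0,\dots,k+1$, and are
padded with zeros to dimension $d$. Let $\one$ be the all-ones block. Alice has
one vector for each tuple $(i_2,i_4,\dots,i_{k-1})$ of elements of $\until n$.
It has
\begin{itemize}
\item $(-\one,\,u_{\phi(1)})$ in blocks $0,1$;
\item $(-u_{i_l},\,u_{\phi(i_l)})$ in blocks $l,l+1$, for $l=2,4,\dots,k-3$;
\item $(-u_{i_{k-1}},\,(-1)^{\phi(i_{k-1})}\one)$ in blocks $k-1,k$;
\item zero in block $k+1$.
\end{itemize}
Bob has two vectors for each tuple $(i_1,i_3,\dots,i_{k-2})$. They have
\begin{itemize}
\item $\one$ in block $0$;
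\item $(-u_{i_l},\,u_{\psi(i_l)})$ in blocks $l,l+1$, for $l=1,3,\dots,k-2$;
\item zero in block $k$, and either $\one$ or $-\one$ in block $k+1$.
\end{itemize}

The network contains a path $v_0,\dots,v_L$ with $L=D-2$. All its nodes hold
the fixed vector $(\one,u_0,\dots,u_0,0,\one)$. Alice's vectors are held by
leaves attached to $v_0$, and Bob's by leaves attached to $v_L$. The tree does
not depend on $\phi$ or $\psi$. It has diameter $D$ and $3n^{(k-1)/2}+D-1$
nodes. For large $C_0$ the bound on $N$ holds and $(k+2)\nu\le d$. Every input
has squared norm $(k+1)\nu$.

\emph{The margin.} Let $\chi=(-1)^{j_k}$ and
\[
 w=\big(\tfrac14\one,\ u_{j_1},\dots,u_{j_{k-1}},\ \tfrac\chi2\one,\ 0\big),
\]
so that $\|w\|^2\le(k+1)\nu$. Consider a pair of blocks $l,l+1$ of the form
$(-u_i,u_{\phi(i)})$ or $(-u_i,u_{\psi(i)})$ in an input $s$. It contributes
$0$ to $w^Ts$ if $i=j_l$, and at least $-2\nu/(8k)$ otherwise, by
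\eqref{eq:code}. Alice's blocks $k-1,k$ contribute $-\nu/2$ if
$i_{k-1}=j_{k-1}$, and at least $-\nu/2-\nu/(8k)$ otherwise. Each of her
vectors therefore satisfies
\[
 w^Ts\ge-\frac\nu4+\nu-\frac\nu2-\frac\nu8=\frac\nu8 .
\]
Bob's vectors and the fixed vector satisfy $w^Ts\ge\nu/4-\nu/8=\nu/8$. The
margin is thus at least $1/(8(k+1))\ge2\sqrt\epsilon$.

\emph{Separators reveal the parity.} Take $i_l=j_l$ for all $l$. Add Alice's
vector for this choice to the average of Bob's two vectors for it. All blocks
vanish except block $k$, which equals $\chi\one$. A separator has positive
inner product with this sum. Hence the sum of its entries in block $k$ has sign
$\chi$.

\emph{Simulation.} Suppose that (ii) is solved in at most $(k-2)L$ rounds.
Call the messages from $v_0$ to $v_1$ Alice's \emph{stream}, and those from
$v_L$ to $v_{L-1}$ Bob's stream. Cut each stream into segments of $L$ rounds.
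Both players know the coins and the inputs on the path.

What $v_0$ receives from $v_1$ in round $\tau$ depends on Bob's data only
through his stream up to round $\tau-L+1$. It can affect Alice's stream only
from round $\tau+1$ on. Consequently Alice can compute her first $j$ segments
from $\phi$ and Bob's first $j-1$ segments. The symmetric statement holds for
Bob.

Bob now sends his segment $1$, Alice sends her segments $1,2$, Bob sends his
segments $2,3$, and so on. The receiver of message $k-2$ knows the other
player's first $k-2$ segments. This player can compute the output of the
endpoint of the path on his or her own side, and announces $\chi$ in one more
message. The protocol has $k-1$ messages and at most $2kDB$ bits, and it
succeeds with probability at least $2/3$. This contradicts
Lemma~\ref{lem:pointer} and \eqref{eq:n}.

More than $(k-2)(D-2)$ rounds are therefore needed. By the maximality of $k$ we
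have $k+3>1/(16\sqrt\epsilon)$, and so
\[
 (k-2)(D-2)\ge\frac{k+3}6\cdot\frac D3>\frac D{288\sqrt\epsilon}.
\]
\end{proof}

\begin{remark}[The bounds match]
Fix $\epsilon$ and $D$, let $B$ grow, and take the smallest admissible $d$.
Then $d$ and $\log N$ are $O(\log B)$. Theorem~\ref{thm:lower} thus covers
every algorithm whose message length is polynomial in $d$ and $\log N$, with
any dependence on $\epsilon$ and $D$. This includes the algorithm of
Corollary~\ref{cor:bits} and its set-up. For this class and $D\ge3$, the
worst-case number of rounds is $\Theta(D/\sqrt\epsilon)$ for an
$\epsilon$-center and $\Theta(D/\gamma)$ for a separator, for all sufficiently
small $\epsilon$ and $\gamma$.
\end{remark}

\section{Conclusions}

Although a core-set may need $\lceil1/\epsilon\rceil$ points, a network with
bidirectional links reaches the same accuracy in $\Theta(1/\sqrt\epsilon)$
traversals. One vector per message attains this rate for any number and
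dimension of the samples, and much longer messages do not improve it in the
worst case. Two questions remain. We do not know whether a core-set in the
sense of \cite{notarstefano}, whose own center is an $\epsilon$-center, can be
found equally fast. We also do not know whether the number of samples per
message in the kernel version can be made independent of the diameter.

\end{document}
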